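\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{}
\renewcommand{\theassumption}{(A\arabic{assumption})}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\iso}{\mathsf{iso}}
\newcommand{\CE}{\mathrm{CE}}

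\title{Population-level calibration boundaries for isotonic recalibration in smooth regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrated confidence intervals are computed by running isotonic regression with the unknown test response replaced by the two ends of a prediction interval.
Gavrilopoulos and Ziegel (2026) showed that, with probability at least $1-\alpha$, the resulting endpoints are under- and over-calibrated in-sample, and they asked whether this extends to the population level.
We answer the question for iid data from smooth location--scale models, a base model that ranks correctly, and prediction intervals with Lipschitz endpoints that do not depend on the calibration set.
When calibration is averaged over the calibration set, the extension holds asymptotically where an explicit pseudo-response lies strictly inside the prediction interval, and it fails where the pseudo-response lies outside.
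For jointly Gaussian scores and responses and the shortest prediction interval, the level $1-\alpha$ is kept in the limit if and only if $R^2\geq 1/10$, whatever the value of $\alpha$.
Under the same general assumptions, we determine the smallest calibration error, over a compact range, of any point prediction chosen from the interval, including the exact coefficient of $n^{-2/3}$.
Both results follow from a second-order expansion of the out-of-sample calibration curve of isotonic regression.
\end{abstract}

\section{Introduction}

A point prediction $T$ of a real response $Y$ is \emph{expectation-calibrated} if $\Exp[Y\mid T]=T$.
It is \emph{under-calibrated} where $\Exp[Y\mid T]\geq T$ and \emph{over-calibrated} where $\Exp[Y\mid T]\leq T$.
In insurance, for example, an over-calibrated premium covers the expected claims of the policies that are charged that premium.

A standard way to improve the calibration of a model $\fhat$ is to fit isotonic regression to the pairs $(\fhat(X_i),Y_i)$ of a calibration set of size $n$ \citep{ZE,WZ}.
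The fit is calibrated in-sample only.
If the test point is added with its true response, then its fitted value is exactly calibrated out-of-sample, but it cannot be computed.
Venn--Abers predictors enclose this hidden value by trying all possible responses \citep{VP,LA24}.
Versions for unbounded responses were given by \citet{PV} and \citet{GZ}.
The latter authors insert the two ends of a level-$(1-\alpha)$ prediction interval for the test response.
The two fitted values $T_\ell\leq T_h$ form a \emph{calibrated confidence interval}, which contains the hidden prediction with probability at least $1-\alpha$.

This guarantee concerns a prediction that is never seen.
For the reported endpoints, \citet[Proposition~B.1]{GZ} prove that, with probability at least $1-\alpha$, the lower fit is under-calibrated and the upper fit is over-calibrated under the empirical distribution of the $n+1$ points.
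They use this to recommend clipping point predictions to the interval.
They leave open whether the proposition extends to the population level, so that the endpoints can be regarded as \emph{calibration boundaries}.
In the sense of calibration used in their main theorem, the extension reads
\begin{equation}\label{eq:question}
\Prob\Big(\Exp[Y_{n+1}\mid T_\ell]\geq T_\ell\ \text{ and }\ \Exp[Y_{n+1}\mid T_h]\leq T_h\Big)\geq 1-\alpha .
\end{equation}

In this paper, we compute the limit of the left-hand side of \eqref{eq:question} in smooth location--scale models.
Suppose that $M=\Exp[Y\mid\fhat(X)]$ is strictly increasing in $\fhat(X)$ and has a smooth density $g$, and that $Y$ has standard deviation $\sigma(M)$ given $M$.
Suppose also that the ends of the prediction interval are fixed Lipschitz functions of $M$.
The answer is governed by the \emph{pseudo-response}
\begin{equation}\label{eq:ystar}
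y^\star(t)=t+\frac{\sigma^2(t)}{3}\,\frac{d}{dt}\log\big(g(t)\,\sigma^4(t)\big).
\end{equation}
Apart from ties, the probability in \eqref{eq:question} converges to the probability that the prediction interval covers $y^\star(M)$.
An interval that was built to cover $Y$ need not do so.
If $(\fhat(X),Y)$ is bivariate normal with correlation $R\in(0,1)$ and the shortest prediction interval is used, then \eqref{eq:question} holds in the limit exactly when
\begin{equation*}
R^2\geq 1/10 ,
\end{equation*}
for every $\alpha\in(0,1)$.
As $R\to0$, the limiting probability tends to zero.
For $\alpha<1/2$, restoring the nominal level then requires inflating the prediction interval by a factor of order $1/R$.

The pseudo-response also determines the best calibrated point prediction in the interval, a choice that \citet[Section~3.4]{GZ} make on heuristic grounds.
We prove a lower bound for the calibration error of every such prediction, even one that is allowed to use the true distribution.
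Over compact ranges, the bound is attained by inserting the point of the prediction interval that is nearest to $y^\star(M)$.

The closest earlier population statement is due to \citet[Corollary~1]{VP}.
For binary responses, it places $\Exp[Y]$ between the \emph{unconditional} means of the two endpoints.
\citet[Appendix~E]{GPR} observed, in an example without covariates, that Venn intervals can be too short to certify approximate calibration.
Upper bounds for the calibration error of isotonic regression, given the calibration set, appear in \citet{LA25} and \citet{RBRS}; they do not determine the sign of the error.
Neither does the classical limit law of isotonic regression \citep{Brunk} or its Berry--Esseen refinement \citep{HK}.
The estimation error has order $n^{-1/3}$, whereas \eqref{eq:question} depends on its conditional mean given the fit, which we find at order $n^{-2/3}$.
We reach this order by comparing the observable prediction with the hidden one, whose calibration error is exactly zero.

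Section~\ref{sec:main} describes the setting and states the expansion on which the other results rest.
Section~\ref{sec:boundaries} answers the question about calibration boundaries, and Section~\ref{sec:candidates} treats point predictions.
All proofs are in the appendices.

\section{Calibration curves of isotonic predictions}\label{sec:main}

\subsection{Setting}

The training set is held fixed, so $\fhat$ is a deterministic function.
The calibration set is $\cS_2=\{(X_i,Y_i)\}_{i=1}^n$, and we write $(X,Y)$ for the test point $(X_{n+1},Y_{n+1})$.
We work under the following assumptions.

\begin{assumption}\label{A1}
The $n+1$ points are iid, and $M=\Exp[Y\mid \fhat(X)]$ is a strictly increasing function of $\fhat(X)$.
\end{assumption}

\begin{assumption}\label{A2}
The variable $M$ has finite moments of all orders.
It takes values in an open interval $\J$, on which it has a positive density $g\in C^2$.
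\end{assumption}

\begin{assumption}\label{A3}
We have $Y=M+\sigma(M)\xi$, where $\sigma\in C^3(\J)$ is positive and bounded, and $\xi$ is independent of $M$.
The noise satisfies $\Exp\xi=0$, $\Exp\xi^2=1$ and $\Exp e^{c|\xi|}<\infty$ for some $c>0$.
Its density is $e^{-\psi}$, where $\psi\in C^2(\R)$ and $\psi''$ grows at most polynomially.
\end{assumption}

Assumption~\ref{A1} allows $\fhat$ to be miscalibrated and to ignore part of the information in $X$.
It implies that isotonic regression on $\fhat(X_i)$ is the same as isotonic regression on $M_i$.
Assumption~\ref{A3} covers Gaussian and logistic noise, as well as finite Gaussian mixtures, which may be skewed.

Let $\iso(z)$ be the fitted value at the test point when isotonic regression is applied to the calibration set together with $(\fhat(X),z)$.
The hidden prediction is $F=\iso(Y)$.
It satisfies $\Exp[Y\mid F]=F$ \citep[Theorem~2.2]{GZ}.
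Here and below, conditional expectations average over $\cS_2$ unless $\cS_2$ is displayed in the condition.

An \emph{imputation rule} is a Lipschitz function $y:\J\to\R$, and it defines the prediction
\begin{equation*}
T_y=\iso\big(y(M)\big).
\end{equation*}
Note that $y(M)$ is simply a function of $\fhat(X)$.
We write $\Y_L$ for the class of $L$-Lipschitz rules with $|y(t)|\leq L(1+|t|)$.
Two rules $\ell\leq h$ define a prediction interval $I_\alpha=[\ell(M),h(M)]$, and the output of Algorithm~2 of \citet{GZ} is $\C_{n+1,\alpha}=[T_\ell,T_h]$.

Finally, $T_\circ$ denotes the in-sample calibrated prediction of \citet{WZ}.
This is the isotonic fit to the calibration set alone, read at the nearest calibration point to the left of the test point, or at the leftmost one if there is none.

\subsection{A second-order expansion}

Let $W$ be a two-sided standard Brownian motion, and set
\begin{equation}\label{eq:gamma}
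c_0=\frac43\,\Exp\max_{x\in\R}\Big(W(x)-\frac{x^2}{2}\Big)=1.3282\ldots,
\qquad
\gamma(t)=c_0\big(g(t)\sigma(t)\big)^{-2/3}.
\end{equation}
The numerical value follows from \citet[Equation~(2.5)]{JLM}.

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A3}.
Let $K\subset\J$ be a compact interval and let $L,\varepsilon>0$.
Then, uniformly over $y\in\Y_L$, the prediction $T=T_y$ satisfies
\begin{equation}\label{eq:main}
\Exp\Big[\Big|\,\Exp[Y\mid T]-T-n^{-2/3}\gamma(T)\big(y^\star(T)-y(T)\big)\Big|\,\one\{T\in K\}\Big]=O\big(n^{-3/4+\varepsilon}\big).
\end{equation}
The same holds for $T=T_\circ$, with $y(t)=t$.
\end{thm}

The proof is given in Appendix~\ref{app:main}.
The leading term combines two effects.
The part $t-y(t)$ is the shift caused by the inserted response.
The part $y^\star(t)-t$ is regression to the mean, of the kind described by Tweedie's formula \citep{Efron}.
For constant $\sigma$, it involves the logarithmic derivative of $g^{1/3}$ in place of that of $g$.
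Both effects have order $n^{-2/3}$, so neither dominates as the sample grows.

\section{Over/under-calibration at the population level}\label{sec:boundaries}

\subsection{A coverage criterion}

Denote the event in \eqref{eq:question} by
\begin{equation*}
\B_n=\big\{\Exp[Y\mid T_\ell]\geq T_\ell\ \text{ and }\ \Exp[Y\mid T_h]\leq T_h\big\}.
\end{equation*}
The results of this section are proved in Appendix~\ref{app:boundaries}.

\begin{thm}\label{thm:boundaries}
Under \ref{A1}--\ref{A3}, any imputation rules $\ell\leq h$ satisfy
\begin{equation*}
\Prob\big(\ell(M)<y^\star(M)<h(M)\big)\leq\liminf_{n\to\infty}\Prob(\B_n)\leq\limsup_{n\to\infty}\Prob(\B_n)\leq\Prob\big(y^\star(M)\in I_\alpha\big).
\end{equation*}
More precisely, the indicator of $\B_n$ tends in probability to one on $\{\ell(M)<y^\star(M)<h(M)\}$ and to zero on $\{y^\star(M)\notin I_\alpha\}$.
\end{thm}

The in-sample inequalities of \citet{GZ} hold when $I_\alpha$ covers $Y$.
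At the population level, $y^\star(M)$ takes over the role of $Y$.

\begin{rem}\label{rem:plugin}
Since Theorem~\ref{thm:main} is uniform over $\Y_L$, Theorem~\ref{thm:boundaries} remains true for rules $\ell_n,h_n\in\Y_L$ that converge pointwise to $\ell,h$.
It therefore applies to such rules when they are estimated from data independent of $\cS_2$ and the test point, conditionally on those data.
No rate of convergence is needed.
\end{rem}

\subsection{The Gaussian threshold}

Suppose that $(\fhat(X),Y)$ is bivariate normal with correlation $R\in(0,1)$.
Then \ref{A1}--\ref{A3} hold for iid data, with $M\sim\cN(\mu_0,\tau^2)$, constant $\sigma$, and $R^2=\tau^2/(\tau^2+\sigma^2)$.
Let $\Phi$ be the standard normal distribution function and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$.
The shortest interval with coverage $1-\alpha$ given $\fhat(X)$ is $M\pm z_\alpha\sigma$.

\begin{cor}\label{cor:gauss}
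In the Gaussian model, the following statements hold.
\begin{enumerate}
\item[(i)] For $\alpha\in(0,1)$ and $I_\alpha=[M-z_\alpha\sigma,M+z_\alpha\sigma]$,
\begin{equation*}
\lim_{n\to\infty}\Prob(\B_n)=2\Phi\Big(\frac{3z_\alpha R}{\sqrt{1-R^2}}\Big)-1 .
\end{equation*}
The limit is at least $1-\alpha$ if and only if $R^2\geq1/10$.
\item[(ii)] Let $\alpha<1/2$, and let $\ell\leq h$ be any imputation rules such that $\Prob(Y\in I_\alpha)\geq1-\alpha$ and $\limsup_n\Prob(\B_n)\geq1-\alpha$. Then
\begin{equation*}
\Exp\big[h(M)-\ell(M)\big]\geq\frac{(1-2\alpha)^2}{5}\cdot\frac{\sigma\sqrt{1-R^2}}{R}.
\end{equation*}
\end{enumerate}
\end{cor}

The order $\sigma/R$ in (ii), as $R\to0$, is attained by the interval $M\pm z_\alpha\max\{\sigma,\sigma^2/(3\tau)\}$.
Table~\ref{tab} evaluates the limit in (i).
The failure occurs at low signal-to-noise ratios, which is the regime for which \citet{WZ} proposed isotonic recalibration.

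\begin{table}[h]
\centering
\caption{Limiting probability in Corollary~\ref{cor:gauss}(i) for $\alpha=0.05$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$R^2$ & 0.01 & 0.02 & 0.05 & 0.10 & 0.20\\ \hline
$\lim_n\Prob(\B_n)$ & 0.445 & 0.599 & 0.823 & 0.950 & 0.997\\ \hline
\end{tabular}
\end{table}

\begin{example}
Outside the Gaussian model, a strong signal is not enough.
Take Gaussian noise with any constant $\sigma>0$, the interval $M\pm z_\alpha\sigma$, and $g(t)=1+\frac12\sin(2\pi kt)$ on $(0,1)$, where $k$ is a positive integer.
Then $y^\star(M)\in I_\alpha$ means $|g'(M)/g(M)|\leq3z_\alpha/\sigma$, which has probability $O(1/k)$.
So $\limsup_n\Prob(\B_n)$ can be arbitrarily small, even though $1/2\leq g\leq3/2$.
\end{example}

\subsection{Conditioning on the calibration set}

The open question has a second reading, in which the calibration set is held fixed and only the test point is random.
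For strictly increasing rules, such as those in Corollary~\ref{cor:gauss}(i), this version fails at every signal strength.

\begin{prop}\label{prop:conditional}
Assume \ref{A1}--\ref{A3}, and let $\ell\leq h$ be strictly increasing imputation rules. Then
\begin{equation*}
\Prob\big(\Exp[Y\mid T_\ell,\cS_2]\geq T_\ell\ \text{ and }\ \Exp[Y\mid T_h,\cS_2]\leq T_h\big)=\Prob\big(M\in\C_{n+1,\alpha}\big)\longrightarrow0 .
\end{equation*}
\end{prop}

In particular, the exactly calibrated prediction $M$ lies outside the interval with probability tending to one.

\section{Best candidates}\label{sec:candidates}

A \emph{candidate} is a random variable $\widetilde T\in\C_{n+1,\alpha}$ that is a function of $\cS_2$, $\fhat(X)$ and independent randomization.
The function may depend on the true distribution.
We measure the calibration error of a prediction $T$ over a range $K$ by
\begin{equation*}
\CE_K(T)=\Exp\Big[\big|\Exp[Y\mid T]-T\big|\,\one\{T\in K\}\Big].
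\end{equation*}

\begin{thm}\label{thm:candidates}
Assume \ref{A1}--\ref{A3}.
Let $\ell\leq h$ be imputation rules and let $K\subset\J$ be a compact interval.
\begin{enumerate}
\item[(i)] With the infimum taken over all candidates,
\begin{equation}\label{eq:optimal}
\lim_{n\to\infty}n^{2/3}\inf_{\widetilde T}\CE_K(\widetilde T)=\int_K\gamma(t)\,\mathrm{dist}\big(y^\star(t),[\ell(t),h(t)]\big)\,g(t)\,dt .
\end{equation}
The limit is attained by $T_{\bar y}$, where $\bar y=\min\{h,\max\{y^\star_K,\ell\}\}$ and $y^\star_K$ is any imputation rule that equals $y^\star$ on $K$.
\item[(ii)] Without clipping, $\CE_K(T_{y^\star_K})=O(n^{-3/4+\varepsilon})$ for every $\varepsilon>0$.
\item[(iii)] The in-sample calibrated prediction and the midpoint satisfy
\begin{align*}
\lim_{n\to\infty}n^{2/3}\,\CE_K(T_\circ)&=\int_K\gamma(t)\,|y^\star(t)-t|\,g(t)\,dt,\\
\liminf_{n\to\infty}n^{2/3}\,\CE_K\Big(\frac{T_\ell+T_h}{2}\Big)&\geq\int_K\gamma(t)\,\Big|y^\star(t)-\frac{\ell(t)+h(t)}2\Big|\,g(t)\,dt .
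\end{align*}
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:candidates}.
If $y^\star$ leaves the prediction interval on part of $K$, then every candidate has calibration error at least of order $n^{-2/3}$.
A prediction that may leave the interval does better by a power of $n$.
Clipping therefore has a cost that the in-sample result does not reveal.
In the setting of Corollary~\ref{cor:gauss}(i), this happens for all $R$ and $\alpha$ once $K$ is large enough.

The optimal rule depends on the distribution.
As in Remark~\ref{rem:plugin}, however, any sequence of rules in $\Y_L$ that converges to $\bar y$ attains the limit \eqref{eq:optimal}.
In the Gaussian model, $y^\star(M)$ is an affine function of $\fhat(X)$, and its coefficients are determined by the means and covariances of $(\fhat(X),Y)$.

\section{Discussion}

In the models considered here, the endpoints of a calibrated confidence interval are population-level calibration boundaries to the extent that the prediction interval covers the pseudo-response.
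The coverage guarantee for the hidden prediction holds regardless.

Our results have three limitations.
They do not cover prediction intervals that depend on the calibration set, or on $X$ beyond $\fhat(X)$.
They need smooth noise; for discrete responses the fitted values are fractions, and arithmetic effects such as those reported by \citet{BRJL} may change the answer.
Finally, the upper bounds are restricted to compact ranges, and we do not claim that the exponent $3/4$ in \eqref{eq:main} is optimal.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout, $K$ has positive length and $n$ is large.
The prediction $T$ is either $T_y$ with $y\in\Y_L$, or $T_\circ$, in which case $y(t)=t$.
Let $G$ be the distribution function of $M$, let $Q=G^{-1}$, and put
\begin{equation*}
U_i=G(M_i),\qquad U=G(M),\qquad \rho=n^{-1/3}\log n .
\end{equation*}
The $U_i$ are uniform on $(0,1)$, and we call $(U_1,\ldots,U_n)$ the design.

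We write $a_n\preceq b_n$, or $a_n=O_*(b_n)$, if $|a_n|=O(n^\varepsilon b_n)$ for every $\varepsilon>0$.
A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.
By Cauchy--Schwarz, such a complement contributes negligibly to the mean of any variable with a polynomially bounded second moment.
All bounds are uniform in $t\in K$, in $y\in\Y_L$, and in the position $v\in[-\rho,\rho]$ introduced below.
For a function $\phi$ on $K$, let $\|\phi\|$ be the sum of $\sup_K|\phi|$ and the total variation of $\phi$ on $K$.
This norm is submultiplicative.

We use the strong approximation of \citet{KMT}: under \ref{A3}, iid copies of $\xi$ can be coupled with a Brownian motion $W$ so that
\begin{equation}\label{eq:kmt}
\Prob\Big(\max_{k\leq n}|\xi_1+\cdots+\xi_k-W(k)|>C\log n+x\Big)\leq Ce^{-cx},\qquad x>0 .
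\end{equation}
Its use for isotonic regression follows \citet{Durot} and \citet{HK}.

\subsection{An exact identity}

For a prediction $T$ and bounded Borel sets $E$, define the signed measure $\nu_T(E)=\Exp[(Y-T)\one\{T\in E\}]$.
Its density with respect to the law of $T$ is $\Exp[Y\mid T=t]-t$.
Set
\begin{equation*}
A(t)=\Exp\big[(Y-t)\big(\one\{F>t\}-\one\{T>t\}\big)\big],\qquad B(t)=\Prob(F>t)-\Prob(T>t).
\end{equation*}

\begin{lem}\label{lem:identity}
As measures on bounded intervals, $\nu_T=dA+B(t)\,dt$.
\end{lem}

\begin{proof}
The function $t\mapsto(Y-t)\one\{T>t\}$ is right-continuous, and its Stieltjes measure is $-\one\{T>t\}\,dt-(Y-T)\delta_T$.
The same holds with $F$ in place of $T$.
Taking expectations gives $dA=-B\,dt-\nu_F+\nu_T$.
Since $F$ is calibrated, $\nu_F=0$.
\end{proof}

We therefore need the size of $B$, and an approximation of $A$ that remains valid after differentiation.

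\subsection{Localization}

For an interval $I\subseteq[0,1]$, let $N(I)$ be the number of $i\leq n$ with $U_i\in I$, and let $\Sigma_t(I)$ be the sum of $Y_i-t$ over these indices.
Define
\begin{equation}\label{eq:global}
\overline\Lambda_t(x)=\max_{x\leq x'\leq1}\big\{-\Sigma_t((x,x'])\big\}-\max_{0\leq x'\leq x}\Sigma_t((x',x]).
\end{equation}
By the max--min formula \citep{BBBB}, $\iso(z)$ is the maximum over left ends of the minimum over right ends of the average response in a block containing the test point.
Multiplying by the block size gives a form of the switch relation of \citet{Gr85}:
\begin{equation}\label{eq:switch}
\iso(z)>t\iff\overline\Lambda_t(U)<z-t,\qquad\quad T_\circ>t\iff\overline\Lambda_t(U)<0 .
\end{equation}
The first equivalence also holds with weak inequalities.
The second assumes that the test point has a left neighbour.
There the left part of the block must be nonempty, but this is automatic when $\overline\Lambda_t(U)<0$, since the first maximum in \eqref{eq:global} is nonnegative.

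For $t\in K$, introduce the local coordinates
\begin{equation*}
V_i=U_i-G(t),\qquad Z_i=\frac{Y_i-t}{\sigma(t)}=b_t(V_i)+s_t(V_i)\xi_i,
\end{equation*}
where $b_t(x)=\{Q(G(t)+x)-t\}/\sigma(t)$ and $s_t(x)=\sigma(Q(G(t)+x))/\sigma(t)$.
These functions are $C^3$ in $(t,x)$, with $b_t(0)=0$ and $s_t(0)=1$ for all $t$.
Hence, for $|x|\leq3\rho$ and $j=0,1,2$,
\begin{equation}\label{eq:bs}
\partial_t^jb_t(x)=O(\rho),\qquad\partial_t^j\big(s_t(x)-1\big)=O(\rho),\qquad b_t(x)=\frac{x}{g(t)\sigma(t)}+O(\rho^2).
\end{equation}
For $|v|\leq\rho$, the local version of \eqref{eq:global} is $\Lambda_{t,v}=H^+-H^-$, where
\begin{equation*}
H^+=\max_{v\leq x\leq3\rho}\ \sum_{i\leq n:\,v<V_i\leq x}(-Z_i),\qquad H^-=\max_{-3\rho\leq x\leq v}\ \sum_{i\leq n:\,x<V_i\leq v}Z_i .
\end{equation*}

Let $\D$ and $\mathcal E$ be the events that, for all intervals $I$,
\begin{equation*}
\big|N(I)-n|I|\big|\leq\big(\sqrt{n|I|}+\log n\big)\log n
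\quad\text{and}\quad
\Big|\sum_{i\leq n:\,U_i\in I}\sigma(M_i)\xi_i\Big|\leq\big(\sqrt{N(I)}+\log n\big)\log n,
\end{equation*}
respectively.
Bernstein's inequality and a union bound over a grid of mesh $1/n$ show that $\D$ holds w.o.p.
Since $\sigma$ is bounded, the same inequality and a union bound over at most $n^2$ blocks show that $\mathcal E$ holds w.o.p., conditionally on any design.

\begin{lem}\label{lem:local}
On $\D\cap\mathcal E$, the following hold for all $t\in K$, with $u=G(t)$.
\begin{enumerate}
\item[(i)] If $|I|\geq\rho$, then $\Sigma_t(I)\geq n^{1/3}$ for $I\subseteq[u,1]$, and $\Sigma_t(I)\leq-n^{1/3}$ for $I\subseteq[0,u]$.
\item[(ii)] If $|v|\leq\rho$, then the maxima $H^\pm$ are attained at points $|x|\leq2\rho$, and $\overline\Lambda_t(u+v)=\sigma(t)\Lambda_{t,v}$.
\item[(iii)] We have $\overline\Lambda_t(x)\leq-n^{1/3}$ for $x>u+\rho$, and $\overline\Lambda_t(x)\geq n^{1/3}$ for $x<u-\rho$.
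\end{enumerate}
\end{lem}

\begin{proof}
In each part we treat one side; the other is symmetric.
Let $I\subseteq[u,1]$ with $|I|\geq\rho$.
All points of $I$ have $M_i\geq t$, and its right half contains at least $n|I|/4$ points with $M_i-t\geq c\rho$.
The noise contributes $O(\sqrt{n|I|}\log n)$, which is $o(n\rho|I|)$ because $n\rho^3=\log^3n$.
Thus $\Sigma_t(I)\geq c'n\rho^2\geq n^{1/3}$, proving (i).
For (ii), part (i) shows that any $x'\geq u+2\rho$ gives a smaller value than $x'=u+\rho$ in the first maximum of \eqref{eq:global}.
For (iii), choose $x'=u$ in the second maximum to get $\overline\Lambda_t(x)\leq\max_{x'\geq x}\{-\Sigma_t((u,x'])\}$, and apply (i).
\end{proof}

A test point at local position $v$ has standardized response $Z=b_t(v)+s_t(v)\xi$, which is independent of $\Lambda=\Lambda_{t,v}$.
Define the threshold
\begin{equation*}
\theta=\theta_t(v)=\frac{y(Q(G(t)+v))-t}{\sigma(t)}\ \text{ if }T=T_y,\qquad\theta=0\ \text{ if }T=T_\circ .
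\end{equation*}
In both cases, $\theta$ is bounded, Lipschitz in $t$, and equal to $(y(t)-t)/\sigma(t)+O(\rho)$.
With all integrals taken over $v\in[-\rho,\rho]$, set
\begin{align*}
a(t)&=\int\Exp\big[Z\big(\one\{\Lambda<Z\}-\one\{\Lambda<0\}\big)\big]\,dv,&
\beta(t)&=\int\big[\Prob(\Lambda<Z)-\Prob(\Lambda<\theta)\big]\,dv,\\
e_1(t)&=\int b_t(v)\big[\Prob(\Lambda<0)-\Prob(\Lambda<\theta)\big]\,dv,&
e_2(t)&=\int\big[\Prob(\Lambda<\theta)-\one\{v>0\}\big]\,dv .
\end{align*}

\begin{lem}\label{lem:reduction}
The norms $\|A-\sigma(a+e_1)\|$, $\|B-\beta\|$ and $\|\Prob(T>\cdot)-(1-G)-e_2\|$ are negligible.
Moreover, $T-M\to0$ in probability.
\end{lem}

\begin{proof}
With $V=U-G(t)$, put
\begin{equation*}
J^T(t)=\one\{V>\rho\}+\one\{|V|\leq\rho,\ \Lambda_{t,V}<\theta_t(V)\},
\end{equation*}
and define $J^F(t)$ in the same way with $(Y-t)/\sigma(t)$ in place of $\theta_t(V)$.
Since $Y$ and $M$ have all moments, $|Y-t|$ and $|y(M)-t|$ are below $n^{1/3}$ for all $t\in K$, w.o.p.
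Thus \eqref{eq:switch} and Lemma~\ref{lem:local} give, w.o.p.,
\begin{equation}\label{eq:pathwise}
\one\{T>t\}=J^T(t)\quad\text{and}\quad\one\{F>t\}=J^F(t)\qquad\text{for all }t\in K .
\end{equation}
This includes the case where $T=T_\circ$ and there is no left neighbour.
Then $V<-\rho$ on $\D$, and $T_\circ$ is at most the average response over $[0,G(t)]$, which is below $t$ by Lemma~\ref{lem:local}(i).
As $K$ is arbitrary, \eqref{eq:pathwise} implies $T-M\to0$ in probability.

For almost every outcome, $K$ splits into $O(n)$ intervals on each of which the set of points in the window, and the indicators of $V>\rho$ and $|V|\leq\rho$, do not change.
On each piece, $\sigma(t)\Lambda_{t,V}$ is nondecreasing in $t$, and $\sigma(t)$ times the threshold is nonincreasing.
Hence $\|J^T\|+\|J^F\|=O(n)$.
Replacing the indicators by $J^T$ and $J^F$ therefore changes $A$, $B$ and $\Prob(T>\cdot)$ by functions of negligible norm.
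Integrating over the uniform variable $U$ yields the stated expressions; for $e_1$ we use $\Exp Z=b_t(v)$ and the independence of $Z$ and $\Lambda$.
\end{proof}

\subsection{The law of $\Lambda$ near zero}

\begin{lem}\label{lem:flat}
The law of $\Lambda_{t,v}$ has the form $\pi_{t,v}\delta_0+q_{t,v}(x)\,dx$, and there are numbers $\bar q_{t,v}$ such that, uniformly in $x\in\R$,
\begin{equation*}
\pi_{t,v}\preceq n^{-2/3},\qquad q_{t,v}(x)\preceq n^{-1/3},\qquad|q_{t,v}(x)-\bar q_{t,v}|\preceq n^{-1/2}(1+|x|).
\end{equation*}
\end{lem}

\begin{proof}
Condition on a design in $\D$.
Then $H^+$ and $H^-$ are independent.
Let $Z^\pm_1,Z^\pm_2,\ldots$ be the standardized responses to the right and to the left of $v$, in order of distance.

\emph{Step 1: anti-concentration.} We claim that
\begin{equation}\label{eq:anti}
\sup_x\Prob\big(H^\pm\in[x,x+1]\big)\preceq n^{-1/3}.
\end{equation}
Consider $H^+$, and take $x\geq0$ without loss of generality.
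Let $S_k=-(Z_1^++\cdots+Z_k^+)$, let $\kappa$ be the first $k$ with $S_k\geq x$, and put $m=\lceil n^{2/3}\rceil$.
Let $k_0$ be the number of points with $v<V_i\leq2\rho$.
At least $m$ further points lie in $(2\rho,3\rho]$.
On $\mathcal E$, Lemma~\ref{lem:local}(ii) shows that $H^+\in[x,x+1]$ implies $\kappa\leq k_0$ and $\max_{j\leq m}(S_{\kappa+j}-S_\kappa)\leq1$.
The increments are independent, so it suffices to bound $\Prob(\max_{j\leq m}(S_{k+j}-S_k)\leq1)$ for each fixed $k\leq k_0$.

By \eqref{eq:bs}, the increments have means at least $-\delta$, where $\delta=C\rho$.
By Bernstein's inequality, the partial sums of $(s_t(V_i)-1)\xi_i$ over these $m$ points are $O(\log^2n)$ w.o.p.
Now use \eqref{eq:kmt} and the fact that $W$ oscillates by at most $\log n$ on each unit subinterval of $[0,m]$, w.o.p.
Up to a negligible term, the probability is bounded by
\begin{equation*}
\Prob\Big(\max_{0\leq s\leq m}\big(W(s)-\delta s\big)\leq w\Big)
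=\Phi\Big(\frac{\delta m+w}{\sqrt m}\Big)-e^{-2\delta w}\,\Phi\Big(\frac{\delta m-w}{\sqrt m}\Big)
\leq\frac{w}{\sqrt m}+2\delta w,
\end{equation*}
with $w=C\log^2n$.
This proves \eqref{eq:anti} for $H^+$, and the proof for $H^-$ is the same.

\emph{Step 2: densities.}
Write $H^+=\max\{0,H'-Z_1^+\}$, where $H'$ is the maximum of the walk with its first step removed.
It is independent of $Z^+_1$, and $\Prob(|Z_1^+|\leq2)\geq1/2$.
If $H'\in[x,x+1]$ and $|Z_1^+|\leq2$, then $H^+$ lies in a fixed interval of length $5$.
So $H'$ also satisfies \eqref{eq:anti}.

The density $p_1$ of $Z_1^+$ satisfies $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}p_1\leq1+\int|p_1'|\leq C$, by \ref{A3}.
Hence, apart from its atom at zero, $H^+$ has the density
\begin{equation*}
q^+(x)=\one\{x>0\}\,\Exp\, p_1(H'-x)\preceq n^{-1/3}.
\end{equation*}
Define $q^-$ likewise for $H^-$.
Then $\Lambda$ has an atom at zero of mass $\Prob(H^+=0)\Prob(H^-=0)\preceq n^{-2/3}$, and otherwise the density
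\begin{equation}\label{eq:density}
q(x)=\Exp\, q^+(x+H^-)+\Prob(H^+=0)\,q^-(-x).
\end{equation}
The first term is $O_*(n^{-1/3})$ and the second is $O_*(n^{-2/3})$.

\emph{Step 3: shifts.}
Let $j_0=\lceil n^{1/3}\rceil$, and let $H''$ be the maximum of $Z_1^-+\cdots+Z_k^-$ over the indices $k\geq j_0$ in the window.
The partial sums with $k<j_0$ are at most $C\sqrt{j_0}\log n$, w.o.p.
If $H''\neq H^-$, then $H^-$ equals one of these sums.
Thus \eqref{eq:anti} gives $\Prob(H''\neq H^-)\preceq n^{-1/6}$.

Adding $x/j_0$ to each of $Z_1^-,\ldots,Z_{j_0}^-$ adds $x$ to $H''$.
The score of this shift with respect to $x$ is $j_0^{-1}$ times a sum of $j_0$ independent terms $\psi'(\xi_i)/s_t(V_i)$, which are centered and have bounded variance.
So the shift moves the law by at most $C|x|j_0^{-1/2}$ in total variation.
Consequently, the total variation distance between $H^-+x$ and $H^-$ is $O_*(n^{-1/6})(1+|x|)$.
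Since $q^+\preceq n^{-1/3}$, the last bound of the lemma follows from \eqref{eq:density} with $\bar q=\Exp\, q^+(H^-)$.

Finally, we average over the design.
Outside $\D$, formula \eqref{eq:density} still holds and $q^\pm\leq C$, with $q^\pm=0$ if the corresponding side is empty.
These designs contribute negligibly.
\end{proof}

\subsection{The leading terms}

Next we evaluate $a$ through a covariance between noise and fit, as in the degrees-of-freedom calculation of \citet{MW}.
We find this covariance by perturbing an expected minimum; see \citet{Pim} for this device.
The resulting number $4^{1/3}c_0\approx2.108$ agrees with the vertex intensity computed by \citet{Gr11}, although we do not use this.

\begin{lem}\label{lem:leading}
Uniformly on $K$,
\begin{equation*}
a(t)=n^{-2/3}\gamma(t)g(t)\sigma(t)+O_*(n^{-5/6}),\qquad
\beta(t)=n^{-2/3}\gamma(t)g(t)\big(t-y(t)\big)+O_*(n^{-5/6}).
\end{equation*}
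\end{lem}

\begin{proof}
By Lemma~\ref{lem:flat}, $\bar q_{t,v}\preceq n^{-1/3}$ and, for all real $z$,
\begin{equation*}
\Prob(\Lambda<z)-\Prob(\Lambda<0)=\bar q_{t,v}\,z+O_*(n^{-1/2})(1+z^2).
\end{equation*}
We have $\Exp Z=O(\rho)$ and $\Exp Z^2=1+O(\rho)$.
With $D(t)=\int\bar q_{t,v}\,dv$, it follows that
\begin{equation*}
a(t)=D(t)+O_*(n^{-5/6}),\qquad\beta(t)=D(t)\,\frac{t-y(t)}{\sigma(t)}+O_*(n^{-5/6}).
\end{equation*}
So it suffices to prove the claim about $a$.

Since $|Z-\xi|\leq C\rho(1+|\xi|)$, replacing the leading factor $Z$ by $\xi$ changes $a(t)$ by $O_*(n^{-1})$, again by Lemma~\ref{lem:flat}.
As $\xi$ is centered and independent of $U$ and $\cS_2$, we obtain from \eqref{eq:pathwise} that
\begin{equation}\label{eq:cov}
a(t)=\Exp\big[\xi\big(\one\{F>t\}-\one\{U>G(t)\}\big)\big]+O_*(n^{-1}).
\end{equation}

Order all $n+1$ points, with $\cdots<V_{(0)}\leq0<V_{(1)}<\cdots$.
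Define two-sided walks by $S_0=\Xi_0=0$, $S_k-S_{k-1}=Z_{(k)}$ and $\Xi_k-\Xi_{k-1}=\xi_{(k)}$.
Let $\hat k$ be the almost surely unique minimizer of $S$.
By the max--min formula, the isotonic fit to all $n+1$ points exceeds $t$ at point $(i)$ exactly when $i>\hat k$.
By exchangeability, the expectation in \eqref{eq:cov} equals
\begin{equation}\label{eq:argmin}
\frac1{n+1}\,\Exp\sum_i\xi_{(i)}\big(\one\{i>\hat k\}-\one\{i>0\}\big)=-\frac{\Exp\,\Xi_{\hat k}}{n+1}.
\end{equation}

Condition on $U$ and on a design in $\D$, and put $k_n=\lceil2n\rho\rceil$.
Lemma~\ref{lem:local}(i), whose proof applies equally to $n+1$ points, shows that $|\hat k|\leq k_n$ w.o.p.
At a negligible cost, we may thus redefine $\hat k$ as the minimizer over $|k|\leq k_n$.
For $|\eta|\leq1/2$, let $\varphi(\eta)=\Exp\min_{|k|\leq k_n}(S_k+\eta\,\Xi_k)$.
Evaluating at $\hat k$ gives $\varphi(\eta)\leq\varphi(0)+\eta\,\Exp\,\Xi_{\hat k}$.
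Hence, for $\eta>0$,
\begin{equation}\label{eq:sandwich}
\frac{\varphi(\eta)-\varphi(0)}{\eta}\leq\Exp\,\Xi_{\hat k}\leq\frac{\varphi(0)-\varphi(-\eta)}{\eta}.
\end{equation}

Put $\lambda=ng(t)\sigma(t)$.
For $|k|\leq k_n$, the event $\D$ gives $|V_{(k)}|\leq3\rho$ and $V_{(k)}=k/n+O_*(n^{-2/3})$.
By \eqref{eq:bs}, $b_t(V_{(k)})=k/\lambda+O_*(n^{-2/3})$.
The partial sums of $(s_t(V_{(k)})-1)\xi_{(k)}$ are $O_*(1)$ w.o.p.
Applying \eqref{eq:kmt} on both sides of zero, we get, w.o.p.\ and uniformly in $|k|\leq k_n$ and $|\eta|\leq1/2$,
\begin{equation*}
S_k+\eta\,\Xi_k=(1+\eta)W(k)+\frac{k^2}{2\lambda}+O_*(1).
\end{equation*}
W.o.p., the process $(1+\eta)W(x)+x^2/(2\lambda)$ oscillates by $O(\log n)$ on each unit subinterval of $[-k_n,k_n]$.
It is also positive for all $|x|\geq k_n$, except with probability at most $C\exp(-ck_n^3/n^2)$, which is negligible.
We may therefore minimize it over all of $\R$, and Brownian scaling gives
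\begin{equation*}
\varphi(\eta)=-\tfrac34c_0\,(1+\eta)^{4/3}\lambda^{1/3}+O_*(1).
\end{equation*}
Taking $\eta=n^{-1/6}$ in \eqref{eq:sandwich} yields $-\Exp\,\Xi_{\hat k}=c_0\lambda^{1/3}+O_*(n^{1/6})$.
Average over the positions and insert this in \eqref{eq:argmin} and \eqref{eq:cov}.
The claim follows, because $c_0(g\sigma)^{1/3}=\gamma g\sigma$.
\end{proof}

\subsection{Smoothness in the level}

Fix $v$.
By the \emph{local data} we mean $Z$ together with the pairs $(V_i,Z_i)$, $i\leq n$, for which $|V_i|\leq3\rho$.
We write $\Exp_t$ for expectation under their law.
The variable $\Lambda_{t,v}$ is a function of the local data, and this function does not involve $t$.
The next lemma shows that the law of the local data changes slowly with $t$.

\begin{lem}\label{lem:score}
Let $\Gamma$ be a measurable function of the local data that does not involve $t$, with $|\Gamma|\leq1+|Z|$.
Then $t\mapsto\Exp_t\Gamma$ has an absolutely continuous derivative.
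For each fixed $r>1$, its first derivative and, almost everywhere, its second derivative are $O_*\big((\Exp_t|\Gamma|^r)^{1/r}\big)$, uniformly in $\Gamma$.
\end{lem}

\begin{proof}
The law of the positions in the window does not depend on $t$.
Given the positions, the responses, including $Z$, are independent with log-densities $l_i=-\psi((z_i-b_i)/s_i)-\log s_i$.
Here $b_i$ and $s_i$ are the values of $b_t$ and $s_t$ at the $i$-th position.
With dots denoting derivatives in $t$,
\begin{equation*}
\dot l_i=\frac{\dot b_i\,\psi'(\xi_i)+\dot s_i\,(\xi_i\psi'(\xi_i)-1)}{s_i},\qquad
\ddot l_i=\frac{\ddot b_i\,\psi'(\xi_i)+\ddot s_i\,(\xi_i\psi'(\xi_i)-1)}{s_i}+\zeta_i .
\end{equation*}
The term $\zeta_i$ is a quadratic form in $(\dot b_i,\dot s_i)$, with coefficients bounded by a polynomial in $|\xi_i|$.
Integration by parts gives $\Exp\psi'(\xi)=0$ and $\Exp\,\xi\psi'(\xi)=1$, so both fractions are centered.

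Suppose that there are $m$ responses.
By \eqref{eq:bs} and the Marcinkiewicz--Zygmund inequality, for each fixed $p<\infty$, the conditional $L^p$ norms of $\sum\dot l_i$ and $\sum\ddot l_i$ are $O(\rho\sqrt m)$ and $O(\rho\sqrt m+\rho^2m)$.
Since $m-1$ is binomial with mean $6n\rho$, and $n\rho^3=\log^3n$, the unconditional norms are $O_*(1)$.

The joint density is $C^2$ in $t$ at every point.
These moment bounds allow us to apply Fubini's theorem to its first two derivatives.
The derivatives of $\Exp_t\Gamma$ are therefore $\Exp_t[\Gamma\sum\dot l_i]$ and $\Exp_t[\Gamma\{(\sum\dot l_i)^2+\sum\ddot l_i\}]$.
H\"older's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:variation}
We have $\|a-n^{-2/3}\gamma g\sigma\|\preceq n^{-3/4}$, $\|e_1\|\preceq n^{-1}$ and $\|e_2\|\preceq n^{-1/3}$.
\end{lem}

\begin{proof}
Take $\Gamma=Z(\one\{\Lambda<Z\}-\one\{\Lambda<0\})$.
It vanishes unless $|\Lambda|\leq|Z|$, so $\Exp_t|\Gamma|^r\preceq n^{-1/3}$ by Lemma~\ref{lem:flat}.
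As $r$ may be arbitrarily close to one, Lemma~\ref{lem:score} and integration over $v$ give $a''\preceq n^{-2/3}$.
Let $\phi=a-n^{-2/3}\gamma g\sigma$.
Since $\gamma g\sigma\in C^2$, also $\phi''\preceq n^{-2/3}$, while $\phi\preceq n^{-5/6}$ by Lemma~\ref{lem:leading}.
Taylor's formula gives
\begin{equation*}
\sup_K|\phi'|\leq2\delta^{-1}\sup_K|\phi|+\delta\operatorname*{ess\,sup}_K|\phi''|,\qquad0<\delta\leq|K|/2 .
\end{equation*}
The choice $\delta=n^{-1/12}$ proves the first bound.

For the other two, we claim that $\Delta_v(t)=\Prob(\Lambda_{t,v}<\theta_t(v))-\Prob(\Lambda_{t,v}<0)$ satisfies
\begin{equation}\label{eq:delta}
\int_{-\rho}^{\rho}\|\Delta_v\|\,dv\preceq n^{-2/3}.
\end{equation}
This is trivial for $T_\circ$, so let $T=T_y$.
Write
\begin{equation*}
\Delta_v(t)=\int_0^{\theta_t(v)}q_{t,v}(x)\,dx+\pi_{t,v}\,\one\{\theta_t(v)>0\}.
\end{equation*}
For bounded $z$, the integral $\int_0^zq_{t,v}$ is, up to sign, the probability that $\Lambda$ lies strictly between $0$ and $z$.
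By Lemmas~\ref{lem:flat} and~\ref{lem:score}, it is $O_*(n^{-1/3})$ and has Lipschitz constant $O_*(n^{-1/3})$ in both $z$ and $t$.
Since $\theta_t(v)$ is bounded and Lipschitz in $t$, the first term of $\Delta_v$ has norm $O_*(n^{-1/3})$.

The same lemmas give $\|\pi_{\cdot,v}\|\preceq n^{-2/3}$.
The indicator has norm at most $1+2N_0(v)$, where $N_0(v)$ is the number of zeros of $t\mapsto\theta_t(v)$ in $K$.
Distinct zeros $t$ give distinct points $x=Q(G(t)+v)$ in a fixed compact interval $K'\subset\J$, and these satisfy $y(x)=t$.
They therefore solve $\chi(x)=v$, where $\chi(x)=G(x)-G(\tilde y(x))$ and $\tilde y$ is $y$ clipped to $K$.
The function $\chi$ is Lipschitz on $K'$.
By Banach's indicatrix theorem, the integral over $v$ of the number of solutions equals the total variation of $\chi$.
Hence $\int N_0(v)\,dv=O(1)$, which proves \eqref{eq:delta}.

By \eqref{eq:bs}, $\|b_\cdot(v)\|=O(\rho)$, so \eqref{eq:delta} gives $\|e_1\|\preceq n^{-1}$.
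By Lemma~\ref{lem:score}, $\|\Prob(\Lambda_{\cdot,v}<0)\|\preceq1$, so \eqref{eq:delta} also gives $\|e_2\|\preceq n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas~\ref{lem:reduction} and~\ref{lem:variation}, $\|A-n^{-2/3}\gamma g\sigma^2\|\preceq n^{-3/4}$.
Since $\gamma g\sigma^2=c_0(g\sigma^4)^{1/3}$, definition \eqref{eq:ystar} gives
\begin{equation*}
(\gamma g\sigma^2)'(t)=\gamma(t)g(t)\big(y^\star(t)-t\big).
\end{equation*}
By Lemmas~\ref{lem:reduction} and~\ref{lem:leading}, $B(t)=n^{-2/3}\gamma(t)g(t)(t-y(t))+O_*(n^{-5/6})$.
We apply these bounds on a slightly larger interval, to cover possible atoms at the ends of $K$.
Lemma~\ref{lem:identity} then yields the total variation bound
\begin{equation}\label{eq:tv}
\big|\nu_T-n^{-2/3}\gamma\,(y^\star-y)\,g\,dt\big|(K)\preceq n^{-3/4}.
\end{equation}
Similarly, the bound on $e_2$ shows that the law $\Prob_T$ of $T$ satisfies $|\Prob_T-g\,dt|(K)\preceq n^{-1/3}$.
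So $g\,dt$ can be replaced by $\Prob_T$ in \eqref{eq:tv}, at a cost of $O_*(n^{-1})$.
The left-hand side then becomes the left-hand side of \eqref{eq:main}.
\end{proof}

\section{Proofs of results in Section \ref{sec:boundaries}}\label{app:boundaries}

\begin{proof}[Proof of Theorem \ref{thm:boundaries}]
Let $y\in\{\ell,h\}$.
By Lemma~\ref{lem:reduction}, $T_y-M\to0$ in probability.
The function $\gamma(y^\star-y)$ is continuous on $\J$, and $K$ in Theorem~\ref{thm:main} is arbitrary.
Therefore
\begin{equation*}
n^{2/3}\big(\Exp[Y\mid T_y]-T_y\big)-\gamma(M)\big(y^\star(M)-y(M)\big)\longrightarrow0\quad\text{in probability}.
\end{equation*}
The law of the second term does not depend on $n$, and $\gamma>0$.
So the probability that $y^\star(M)\neq y(M)$ and the two terms have different signs tends to zero.
Applying this to $\ell$ and $h$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
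Here $y^\star(M)-M=-\sigma^2(M-\mu_0)/(3\tau^2)$.
This variable is centered normal with standard deviation $\sigma^2/(3\tau)$.
It lies in $[-z_\alpha\sigma,z_\alpha\sigma]$ with probability $2\Phi(3z_\alpha\tau/\sigma)-1$, and ties have probability zero.
Since $\tau/\sigma=R/\sqrt{1-R^2}$, Theorem~\ref{thm:boundaries} gives the limit in (i).
It is at least $1-\alpha$ exactly when $9R^2\geq1-R^2$.

For (ii), Theorem~\ref{thm:boundaries} gives $\Prob(y^\star(M)\in I_\alpha)\geq1-\alpha$.
With probability at least $1-2\alpha$, the interval thus contains both $Y$ and $y^\star(M)$, and then its length is at least $|Y-y^\star(M)|$.
The difference $Y-y^\star(M)$ is centered normal with standard deviation $s\geq\sigma^2/(3\tau)$.
Its absolute value has density at most $\sqrt{2/\pi}/s$, and hence $p$-quantile at least $ps\sqrt{\pi/2}$.
Integrating over $p\in[0,1-2\alpha]$ bounds the expected length from below by $\sqrt{\pi/8}\,(1-2\alpha)^2s$.
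It remains to note that $\sqrt{\pi/8}>3/5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conditional}]
Rewriting \eqref{eq:global} as
\begin{equation*}
\overline\Lambda_t(x)=\min_{x'\leq x}\Sigma_t((0,x'])-\min_{x'\geq x}\Sigma_t((0,x'])
\end{equation*}
shows that it is nonincreasing in $x$.
By \eqref{eq:switch}, $\iso(z)$ is thus nondecreasing in the position of the test point.
By the max--min formula, it is strictly increasing in $z$.
Given $\cS_2$, both $T_\ell$ and $T_h$ are therefore strictly increasing functions of $M$, outside the null set of ties.
Both conditional expectations then equal $M$, which proves the equality.

By \eqref{eq:switch} and Lemmas~\ref{lem:local}(ii) and~\ref{lem:flat},
\begin{equation*}
\Prob\big(M\in\C_{n+1,\alpha}\cap K\big)=\int_K\Prob\big(\ell(t)-t\leq\overline\Lambda_t(G(t))\leq h(t)-t\big)\,g(t)\,dt\preceq n^{-1/3}.
\end{equation*}
Since $\Prob(M\notin K)$ can be made arbitrarily small, the claim follows.
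\end{proof}

\section{Proof of Theorem \ref{thm:candidates}}\label{app:candidates}

\begin{proof}[Proof of Theorem \ref{thm:candidates}]
Since $\CE_K(T)=|\nu_T|(K)$, the bound \eqref{eq:tv} gives
\begin{equation*}
\CE_K(T_y)=n^{-2/3}\int_K\gamma\,|y^\star-y|\,g\,dt+O_*(n^{-3/4})
\end{equation*}
uniformly over $\Y_L$, and likewise for $T_\circ$.
A rule $y_K^\star$ exists because $y^\star\in C^1(\J)$.
The prediction $T_{\bar y}$ is a candidate because $\ell\leq\bar y\leq h$.
This proves the upper bound in (i), part (ii), and the first claim of (iii).

We turn to the lower bounds.
By \eqref{eq:pathwise}, up to an event of negligible probability, $T_\ell\leq t<T_h$ requires that $V=U-G(t)$ lies in $[-\rho,\rho]$ and that $\Lambda_{t,V}$ lies in a bounded interval.
In that case $|M-t|=O(\rho)$.
Hence Lemma~\ref{lem:flat} gives, for every compact interval $K'\subset\J$,
\begin{equation}\label{eq:remainder}
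\int_{K'}\Exp\big[|M-t|\,\one\{T_\ell\leq t<T_h\}\big]\,dt\preceq\rho^2n^{-1/3}\preceq n^{-1}.
\end{equation}

Let $\phi$ be a fixed Lipschitz function with support in $K$, and write $\nu(\phi)=\int\phi\,d\nu$.
For any candidate, $\xi$ is independent of $(M,\widetilde T)$, so $\nu_{\widetilde T}(\phi)=\Exp[(M-\widetilde T)\phi(\widetilde T)]$.
This applies to $T_\ell$ and $T_h$ as well.
The derivative of $(M-t)\phi(t)$ is $-\phi(t)+(M-t)\phi'(t)$, and \eqref{eq:remainder} controls the second term.
Thus, for $T\in\{T_\ell,T_h\}$ and uniformly over candidates,
\begin{equation}\label{eq:compare}
\nu_{\widetilde T}(\phi)-\nu_T(\phi)=\Exp\int_{\widetilde T}^{T}\phi(t)\,dt+O_*(n^{-1}).
\end{equation}

Take two such functions $\phi_+,\phi_-$ with values in $[0,1]$.
The integral in \eqref{eq:compare} is nonnegative for $(\phi_+,T_h)$ and nonpositive for $(\phi_-,T_\ell)$.
Since $|\phi_+-\phi_-|\leq1$,
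\begin{equation*}
\CE_K(\widetilde T)\geq\nu_{\widetilde T}(\phi_+-\phi_-)\geq\nu_{T_h}(\phi_+)-\nu_{T_\ell}(\phi_-)-O_*(n^{-1}).
\end{equation*}
By \eqref{eq:tv},
\begin{equation*}
\liminf_{n\to\infty}n^{2/3}\inf_{\widetilde T}\CE_K(\widetilde T)\geq\int_K\gamma\,\big[\phi_+(y^\star-h)+\phi_-(\ell-y^\star)\big]\,g\,dt .
\end{equation*}
Let $\phi_+$ and $\phi_-$ increase to the indicators of the open sets $\{y^\star>h\}$ and $\{y^\star<\ell\}$ within the interior of $K$.
The right-hand side tends to that of \eqref{eq:optimal}, which proves (i).

Finally, let $\widetilde T$ be the midpoint.
Adding the two instances of \eqref{eq:compare} gives
\begin{equation*}
2\nu_{\widetilde T}(\phi)-\nu_{T_\ell}(\phi)-\nu_{T_h}(\phi)=\Exp\Big[\int_{\widetilde T}^{T_h}\phi(t)\,dt-\int_{T_\ell}^{\widetilde T}\phi(t)\,dt\Big]+O_*(n^{-1}).
\end{equation*}
The bracket is bounded, and it vanishes unless $[T_\ell,T_h]$ meets $K$.
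The two ranges of integration have equal length, so we may subtract $\phi(M)$ from both integrands.
This bounds the bracket by $C\int_{T_\ell}^{T_h}|M-t|\,dt$.
Choose $K'$ with $K$ in its interior.
By \eqref{eq:pathwise} for $K'$, the set $[T_\ell,T_h)\cap K'$ has length $O(\rho)$ w.o.p., and then $[T_\ell,T_h]\subseteq K'$ whenever it meets $K$.
So \eqref{eq:remainder} shows that the expectation is $O_*(n^{-1})$.
By \eqref{eq:tv},
\begin{equation*}
n^{2/3}\nu_{\widetilde T}(\phi)\longrightarrow\int_K\phi\,\gamma\,\Big(y^\star-\frac{\ell+h}2\Big)\,g\,dt .
\end{equation*}
Taking the supremum over $|\phi|\leq1$ proves the second claim of (iii).
\end{proof}

\end{document}
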